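# Return Visits and Longest Paths: The Sample Complexity of Workflow Learning without Joint Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can agents that pass a task along, exchanging only scalars, learn as efficiently as a learner that sees their joint trajectories? We study this question when the agents must both explore and learn what to read from their private observations. We assume an exact but unknown interface: some decoder in a known finite class recovers a finite Markov state from each observation. The answer depends on the graph of permitted handoffs. Let $L$ and $C$ count the agents on its longest simple path and longest simple cycle, and let $A$ be the number of actions.

We give an algorithm that finds a near-optimal workflow in $A^{L+C+2}$ episodes, up to polynomial factors. It sends at most one bit per handoff and leaks at most $\log_2A+1$ bits about any observation. It needs no coverage assumption, but it enumerates the decoder class. Conversely, for every graph and every bandwidth limit, suitable decoder classes and horizons force $A^{\max(L,\,2C-1)}$ episodes, up to polynomial factors. The same holds with unlimited public communication under an information-theoretic limit on leakage. With joint trajectories, polynomially many episodes always suffice. Thus decentralization costs a polynomial factor for an orchestrator with any number of specialists, and an exponential factor in the worst case for an assembly line.

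## 1 Introduction

Many multi-agent LLM systems move a task from one specialist to the next, and the specialists may belong to owners who will not pool their logs. Li, Zhang, Zhou, Chen and Yan [13] model such systems as interface-constrained semi-Markov decision processes (IC-SMDPs). Their algorithm, IC-$Q$, coordinates through a scalar value at each handoff and matches a centralized oracle in their experiments. Their convergence theorem takes two things as given: the maps that extract a small state from the artifact, and a behavior policy that already visits every state. We ask whether scalars can still replace joint trajectories when both must be learned.

In the *centralized* regime, both can be learned from polynomially many episodes [11, 17]. The learner discovers which features matter by comparing an observation with a later one from the same episode.

In the *decentralized* regime, consecutive observations usually have different owners. An agent can make this comparison alone only when the task comes back to it. We show that the length of the longest run of handoffs without such a return determines the exponent of the worst-case sample complexity, up to a constant factor.

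We work under four conditions:

1. One agent acts at a time, and control moves along a known graph.
2. Observations are private.
3. Each observation determines the interface state through an unknown decoder from a known finite class.
4. Training limits either the number of bits exchanged or the leakage about each observation.

**Why earlier results leave the question open.**

- *Decentralized reinforcement learning.* The bound of [13] assumes ergodicity and a contraction condition, and it fixes the agents' local actions. Recent work on simultaneous-move games reduces communication rounds [20] or handles asymmetric information [21], with an observed tabular state.

- *Block MDPs.* The algorithms of [8, 11, 16, 17, 22] see whole trajectories. Golowich, Moitra and Rohatgi [9] show that regression on single observations is computationally insufficient for exploration. Rohatgi and Foster [19] show that regression on pairs is a minimal oracle for reward-free exploration. These two papers are closest in spirit to ours. They concern computation by one learner, and the separation in [9] rests on cryptographic assumptions.

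- *Information-constrained inference.* There are lower bounds for detecting correlations with little communication [6] and for two-party differential privacy [14]. In those problems the parties do not control how the data are generated.

**Contributions.** All results are under the four conditions above.

- *An algorithm for every handoff graph* (§3, Theorem 1). Each agent learns a representation from its own return visits, and planning uses one bit per handoff. The sample complexity is $A^{L+C+2}$ times a polynomial, so the horizon does not enter the exponent. Local actions and routing are both learned.

- *Lower bounds for every handoff graph* (Theorem 2). For suitable decoder classes, every protocol satisfying condition 4 needs $A^{\max(L,2C-1)}$ episodes, up to polynomial factors. No computational assumption is used.

- *Sharp exponents for standard architectures* (§4.3). Up to an additive constant, the worst-case exponent is $L$ for acyclic graphs and $2N$ for a ring or complete graph on $N$ agents. It is bounded for hub-and-spoke systems.

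## 2 Handoff Processes with an Unknown Interface

### 2.1 Formal framework

**Handoff graph.** A directed graph $G$ on $[N]$, possibly with self-loops, lists the permitted handoffs. Let $L$ be the largest number of vertices on a simple directed path. Let $C$ be the largest number on a simple directed cycle, with $C=0$ if $G$ is acyclic. A self-loop is a cycle with one vertex.

**States and observations.** An episode has at most $H$ steps. The state $s_h=(i,m)\in[N]\times[S]$ consists of the active agent and the interface state. Agent $i$ alone receives an observation $o_h\sim q_h(\cdot\mid s_h)$ in a finite set $\mathcal O_i$. Given $s_h$, this observation is independent of the past.

**Actions and transitions.** The active agent chooses $a_h\in[A]$, where $A\ge2$. An action may specify a local operation, a successor, or both. A kernel $P_h(\cdot\mid s_h,a_h)$ then does one of two things. It either produces a state $(j,m')$ with $(i,j)$ an edge of $G$, or ends the episode with an *outcome* in $\{0,1\}$ that agent $i$ sees. The initial law, $P$ and $q$ are unknown.

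**Objective.** A policy $\pi$ gives each agent, at each step, a map from its observation to a distribution on actions. Its value $V(\pi)$ is the probability of outcome 1. We write $d_h^\pi(s)=\mathbb P^\pi(s_h=s)$.

**Assumption 1 (exact but unknown interface).** Agent $i$ knows a finite class $\Phi_i$ of maps $\mathcal O_i\to[S]$. For every $h$, some $\phi^\star_{h,i}\in\Phi_i$ satisfies $\phi^\star_{h,i}(o)=m$ whenever $q_h(o\mid i,m)>0$.

Write $|\Phi|=\max_i|\Phi_i|$. Call a policy *latent* if it depends only on $(h,s_h)$. The optimal value $V^\star$, even among centralized history-dependent policies, is attained by a latent policy. Under Assumption 1 the agents could execute that policy without messages. Any cost of decentralization therefore arises in training.

### 2.2 Training protocols

A *protocol* runs for $T$ episodes, after which each agent outputs its part of a policy $\hat\pi$. Agents share episode and step counters and have public and private coins.

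The *transcript* $\tau$ records the public coins, active agents, actions, outcomes and message bits. Everyone may read it, and it determines who speaks next. An agent's moves depend on the transcript so far, its own observations so far, and its private coins. Let $p_i(\tau\mid x)$ be the probability that agent $i$ makes the moves recorded in $\tau$, when its observations are $x$ and everything else happens as in $\tau$.

**Bandwidth.** A protocol has *bandwidth $B$* if it always sends at most $BTH$ message bits in total.

**Confidentiality.** A protocol is *$\kappa$-confidential* if the following holds for every agent $i$, episode and step. There is an alternative strategy for $i$ that ignores any observation received at that episode and step, and whose probabilities $\tilde p_i$ satisfy
$$p_i(\tau\mid x)\le 2^\kappa\,\tilde p_i(\tau\mid x)\qquad\text{for all }\tau,x.$$
This limits the leakage about each observation to $\kappa$ bits, including leakage through actions. It places no limit on bandwidth.

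**Comparison with adjacent models.** With $N=1$ this is a block MDP [8]. It is also a finite-horizon version of the handoff-level process in [13], with zero interface gap for the correct decoders. Unlike [13], we do not give those decoders to the agents. We also do not model private memory that affects the dynamics across invocations.

## 3 Decentralized Exploration through Return Visits

The algorithm maintains a list $\Psi$ of policies. Each agent stores only its own part of each policy. A *batch rolled in to step $g$* consists of $n$ episodes. In each one, public coins choose a uniform $\psi\in\Psi$, and the agents follow $\psi$ before step $g$.

To *select* from a finite set by a score, an agent privately samples an element with probability proportional to $\exp(-\text{score}/2)$. This is the exponential mechanism [15]. The parameters $n,n_0,\lambda,\Gamma$ are set in §4.1.

**Learning a representation: Read$(g,g')$.** Run a batch rolled in to step $g$, with uniform actions from step $g$ onward. Each agent $j$ forms a dataset with one slot per episode. The slot is empty if $j$ is inactive at step $g$. Otherwise it holds $(o,o')$, the agent's observations at steps $g$ and $g'$, with $o'=\bot$ if it is inactive at $g'$.

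A *probe* $(\chi',m')\in\Phi_j\times[S]$ gives a slot the label $\mathbf 1\{o'\ne\bot,\ \chi'(o')=m'\}$. Call $\phi\in\Phi_j$ *consistent* on a dataset if it passes the following test for every probe, every $\chi\in\Phi_j$ and all $k,m_1,m_2\in[S]$. If the two cells $\{\phi(o)=k,\ \chi(o)=m_r\}$, $r=1,2$, each contain at least $n_0$ slots, then their mean labels satisfy
$$\bar y_1\le 2\bar y_2+8\lambda/n_0. \tag{1}$$
In words, no other decoder splits a cluster of $\phi$ into parts that predict the return visit very differently.

The score of $\phi$ is the least number of slots that must be altered to make $\phi$ consistent. Agent $j$ selects $\hat\phi_{g,g',j}$ by this score. No messages are sent.

**Planning with one bit: Plan$(y)$.** A *goal at step $g\le H$* is a bit $y$ that the agent active at step $g$ computes from its observation. It is 0 if the episode ends earlier. The outcome counts as a goal at step $g=H+1$.

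The returned policy acts uniformly from step $g$ onward. Its earlier steps are built for $h=g-1,\dots,1$ as follows.

1. Run a batch rolled in to step $h$. Act uniformly at step $h$, then follow the steps already built.
2. In each episode, relay $y$ backward along the handoffs to the agent active at step $h$.
3. Each agent $i$ selects $\hat f$ from
$$\mathcal F_i=\big\{(o,a)\mapsto w(\phi(o),a):\ \phi\in\Phi_i,\ w\in\{0,\tfrac1\Gamma,\dots,1\}^{S\times A}\big\}.$$
The score is $\sum(f(o_h,a_h)-y)^2$, summed over episodes in which $i$ was active at step $h$. The agent's policy at step $h$ is greedy for $\hat f$.

> **Algorithm 1 (return-visit exploration).**
>
> 1. Let $\Psi$ contain only the uniform policy.
> 2. Repeat for $HNS$ rounds, holding $\Psi$ fixed within each round:
>    - For all $1\le g<g'\le H$ with $g'-g\le C$, run Read$(g,g')$.
>    - For each such pair and all $j\in[N]$, $k\in[S]$, run Plan for the goal "agent $j$ is active at step $g$ and $\hat\phi_{g,g',j}(o_g)=k$".
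>    - Add all returned policies to $\Psi$.
> 3. Return Plan(outcome).

## 4 Finite-Sample Bounds

### 4.1 Parameters

Given $\varepsilon,\delta\in(0,1)$, set
$$J=HNS,\qquad M=2J^3,\qquad \alpha=\frac{\varepsilon}{2J^3},\qquad \zeta=\frac{\alpha}{2S^2},\qquad \theta=\frac{\alpha\zeta}{5A^{L}},\qquad \xi=\frac{\theta\zeta^2}{4AMH^2},$$
$$\Gamma=\big\lceil\sqrt{6/\xi}\,\big\rceil,\qquad \lambda=\ln\frac{15J^5S^3|\Phi|^2(\Gamma+1)^{SA}}{\delta},$$
$$n_0=\Big\lceil\frac{152\lambda A^{C}}{\alpha}\Big\rceil,\qquad n=\Big\lceil\max\Big\{\frac{64\lambda}{\xi},\ \frac{4n_0M}{\theta\zeta}\Big\}\Big\rceil .$$
We have not optimized the polynomial factors.

### 4.2 Main theorems

**Theorem 1 (upper bound).** *Under Assumption 1, Algorithm 1 returns $\hat\pi$ with $V(\hat\pi)\ge V^\star-\varepsilon$ with probability at least $1-\delta$. It uses*
$$T\le 3J^4n\le A^{L+C+2}\cdot\mathrm{poly}\big(H,N,S,1/\varepsilon,\log(A|\Phi|/\delta)\big)$$
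*episodes, where the polynomial does not depend on $G$. It sends at most one bit per handoff and is $(\log_2A+1)$-confidential.*

**Theorem 2 (lower bounds).** *Fix any handoff graph and any $A\ge2$, and let $S=2A$. Take either*
$$H=L,\qquad T_0=A^{L}/8,$$
*or, if $C\ge1$,*
$$H=C\lceil 2C\log_2A\rceil,\qquad T_0=\frac{A^{2C-1}}{1152\,C^3\log_2A}.$$
*In each case below there are decoder classes with the following property. Every protocol of the stated kind with $T\le T_0-1$ has $\mathbb E\,V(\hat\pi)\le V^\star-1/4$ on some instance satisfying Assumption 1.*

*(a) Protocols of bandwidth $B$, for any given $B\ge0$. Here $\log|\Phi|=O(H\log A+\log(B+1))$, and an observation has $T_0(B+1)\,\mathrm{poly}(H,\log A)$ bits.*

*(b) $\kappa$-confidential protocols of any bandwidth, for any given $\kappa\ge0$. Here $\log|\Phi|=\mathrm{poly}(\kappa,H,\log A)$, and an observation has $\kappa+O(H\log A)$ bits.*

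**Proof outline and relation to known techniques.** The proofs are in Appendices A and B.

(i) *Returns stop the loss of coverage from accumulating.* Among any $L+1$ consecutive steps, some agent acts twice, at most $C$ steps apart. That agent can cluster its earlier observations by what they predict about the later one. Steering to the right cluster and then acting uniformly loses a factor of about $A^L$, however deep in the episode this happens. Learning the clusters costs a further $A^C$.

This argument is the new part of the upper bound. The planner is PSDP [2], and planning toward learned clusters follows [17]. Testing one representation against all others follows [18, 22]. Growing a set of covered states follows [12, 19], and the alteration score is of the kind studied in [1].

(ii) *Without returns, each agent sees noise.* We use a combination lock whose state distribution at each step is the same for all fixed action sequences. This is the open-loop indistinguishability of [9]. A product inequality (Lemma 5) shows that an adaptive protocol can succeed only if its transcript reveals something about one agent's hidden symbols. We rule that out by a direct-sum argument as in [3] for part (a), and by randomness extraction, in the spirit of [14], for part (b).

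(iii) *Cycles can double the exponent.* We let a failed lock occasionally repair itself. An agent then sees only a bias of about $A^{-C}$ between its visits, and detecting it takes about $A^{2C}$ episodes.

### 4.3 Discussion of the bounds

**Joint trajectories can save an exponential factor.** Pooling observations merges the agents into one agent with a self-loop, $NS$ interface states and decoder class $\prod_i\Phi_i$. Then $L=C=1$, and Theorem 1 gives a polynomial bound. For polynomial $B$ or $\kappa$, the hard pipelines of Theorem 2 are therefore learnable centrally in $\mathrm{poly}(L,A)$ episodes, against $\Omega(A^L)$ for decentralized protocols.

**The architecture sets the exponent.** The table omits polynomial factors.

| Handoff graph | $L$ | $C$ | Lower bound | Upper bound |
|---|---|---|---|---|
| Hub with two or more spokes | $3$ | $2$ | $A^{3}$ | $A^{7}$ |
| Any acyclic graph | $L$ | $0$ | $A^{L}$ | $A^{L+2}$ |
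| Pipeline with one-step rework | $N$ | $2$ | $A^{N}$ | $A^{N+4}$ |
| Ring or complete graph | $N$ | $N$ | $A^{2N-1}$ | $A^{2N+2}$ |

The hard instances have $S=2A$, so the omitted factors can include a fixed power of $A$. The exponents in the table are thus determined up to an absolute additive constant. For a general graph, $L+C\le\frac32\max(L,2C)$, so they agree up to a factor $3/2$ and an additive constant. Note that the hub, like every agent, must satisfy Assumption 1.

**Sending more does not remove the obstacle.** Short observations could simply be broadcast at a modest cost in bandwidth, which is why part (a) uses long ones. Part (b) treats short observations. It applies even when a protocol may leak all but $O(H\log A)$ bits of each observation.

**Comparison with IC-$Q$.** With finite-precision scalars, IC-$Q$ has bounded bandwidth. Part (a) therefore applies when it is run on raw observations, whatever its networks or exploration rule. This is consistent with [13], where interface maps and coverage are assumed. Theorem 1 removes both assumptions for exact interfaces, and Theorem 2 shows what their removal must cost.

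**Limitations.** Algorithm 1 is not computationally efficient, and we do not treat a nonzero interface gap. The lower bounds are worst-case over decoder classes and use agents with learnable local actions. Part (b) does not cover hidden channels or merely computational secrecy.

## 5 Conclusion

For exact but unknown interfaces, the worst-case cost of learning a workflow under bandwidth or leakage limits is $A^{\Theta(L)}$, up to polynomial factors. One bit per handoff gives polynomial sample complexity when simple handoff paths have bounded length. When they are long, no protocol under either limit achieves it on all instances. Two questions remain open: the exact exponent for each graph between our two bounds, and an oracle-efficient form of Algorithm 1.

## Appendix A: Proof of Theorem 1

Call $(h,s)$ *covered* if $d_h^\psi(s)\ge\theta$ for some $\psi\in\Psi$. The list always has at most $1+JH^2NS\le M$ entries. An episode rolled in to step $h$ therefore visits each covered $(h,s)$ with probability at least $\theta/M$.

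The algorithm runs at most $J(H^2+H^3NS)+H\le3J^4$ batches and makes at most $3J^5$ selections. For each selection we identify an event that fails with probability at most $\delta/(3J^5)$, given the past. All these events then hold together with probability at least $1-\delta$. Lemmas 1–3 are stated on their intersection.

We use two standard facts.

- *Selection.* A selection from a set $\mathcal F$ has score within $4\lambda$ of the minimum, except with probability $|\mathcal F|e^{-2\lambda}$.
- *Bernstein's inequality* [4]. Suppose independent variables each lie within $b$ of their means and have total variance at most $\sigma^2$. Then their sum is within $\sqrt{2\sigma^2\lambda}+2b\lambda/3$ of its mean, except with probability $2e^{-\lambda}$.

In particular, a sum $Y$ of independent Bernoulli variables satisfies
$$|Y-\mathbb EY|\le \mathbb EY/4+3\lambda \tag{2}$$
except with probability $2e^{-\lambda}$.

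### A.1 Planning

**Lemma 1.** *Let $y$ be a goal at step $g$, and let $\psi=\mathrm{Plan}(y)$. For every latent policy $\pi$,*
$$\mathbb E^{\psi}[y]\ \ge\ \mathbb E^\pi\big[y\cdot\mathbf 1\{\text{every state visited before step }g\text{ is covered}\}\big]-\zeta .$$

*Proof.* Fix $h<g$ and an agent $i$. Let $Q_h(s,a)$ be the mean of $y$ given $s_h=s$ and $a_h=a$, when the later steps follow $\psi$. Those steps are fixed before the batch for step $h$. Conditioning also on $o_h$ does not change this mean.

For $f\in\mathcal F_i$ and one episode of the batch, define
$$e(f)=\mathbb E\big[\mathbf 1\{i\text{ active at }h\}\,(f-Q_h)^2\big],\qquad X(f)=\mathbf 1\{i\text{ active at }h\}\big[(f-y)^2-(Q_h-y)^2\big].$$
Then $\mathbb EX(f)=e(f)$, $|X(f)|\le1$ and $\mathbb EX(f)^2\le4e(f)$. By Bernstein's inequality and a union bound,
$$\Big|\sum_{t=1}^nX_t(f)-ne(f)\Big|\le \tfrac12ne(f)+6\lambda\qquad\text{for all }f\in\mathcal F_i .$$
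This and the selection guarantee fail with total probability at most $3|\mathcal F_i|e^{-\lambda}\le\delta/(3J^5)$.

By Assumption 1, rounding $Q_h$ gives $f_0\in\mathcal F_i$ with $e(f_0)\le\Gamma^{-2}$. Comparing the scores of $\hat f$ and $f_0$ gives
$$e(\hat f)\le3\Gamma^{-2}+32\lambda/n\le\xi.$$
The action at step $h$ was uniform. Hence each covered $(h,s)$ belonging to agent $i$ satisfies
$$\mathbb E_{o\sim q_h(\cdot\mid s)}\sum_a\big(\hat f(o,a)-Q_h(s,a)\big)^2\le \frac{AM\xi}{\theta}=\frac{\zeta^2}{4H^2}.$$
A greedy action loses at most twice the largest estimation error. So $V_h(s):=\mathbb E^\psi[y\mid s_h=s]$ satisfies
$$V_h(s)\ge\max_aQ_h(s,a)-\zeta/H\qquad\text{whenever }(h,s)\text{ is covered}. \tag{3}$$

Let $U_h(s)$ be the mean under $\pi$, given $s_h=s$, of $y$ times the indicator that all states visited at steps $h,\dots,g-1$ are covered. We show by backward induction that $U_h\le V_h+(g-h)\zeta/H$.

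At step $g$ the two functions agree, or there is no state if $g=H+1$. Now let $h<g$. If $(h,s)$ is uncovered, then $U_h(s)=0\le V_h(s)$. If it is covered, the induction hypothesis gives $U_h(s)\le\max_aQ_h(s,a)+(g-h-1)\zeta/H$, and (3) completes the step. Averaging over $s_1$ proves the lemma. ∎

### A.2 Reading

Let $K_{g,h}(s\mid u)$ be the probability of $s_h=s$ given $s_g=u$ under uniform actions. The kernel $K_{h,h}$ is the identity.

**Lemma 2.** *Let $\hat\phi=\hat\phi_{g,g',j}$ and $k\in[S]$, and let $u,v,u'$ be states of agent $j$. Suppose that:*

- *$(g,u)$ and $(g,v)$ are covered;*
- *$q_g(\hat\phi=k\mid u)\ge\zeta$ and $q_g(\hat\phi=k\mid v)\ge\zeta$;*
- *$K_{g,g'}(u'\mid u)\ge\alpha A^{-C}$.*

*Then $K_{g,g'}(u'\mid v)\ge K_{g,g'}(u'\mid u)/5$.*

*Proof.* Write $\phi^\star=\phi^\star_{g,j}$. Let $I(\phi,k,m)$ be the set of slots with $\phi(o)=k$ and $\phi^\star(o)=m$.

Fix a probe and condition on all step-$g$ states and observations. The labels are then independent, and their means $f(m)$ depend only on $m=\phi^\star(o)$. Apply (2) to the label sum of every set $I(\phi,k,m)$, for every probe. Also apply (2), unconditionally, to the size of every such set. Together with the selection guarantee, these bounds fail with probability at most $5S^3|\Phi|^2e^{-\lambda}\le\delta/(3J^5)$.

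*The true decoder has score zero.* Two cells in its test have the form $I(\chi,m_1,k)$ and $I(\chi,m_2,k)$, so they share a mean $f$. If both have at least $n_0$ slots, then (2) gives
$$\bar y_1\le\tfrac54f+3\lambda/n_0,\qquad \bar y_2\ge\tfrac34f-3\lambda/n_0 .$$
Thus $\bar y_1\le\frac53\bar y_2+8\lambda/n_0$, which implies (1). It follows that $\hat\phi$ is consistent on a dataset that differs from the real one in at most $4\lambda$ slots.

*The test applies to $u$ and $v$.* Write $u=(j,m_1)$, $v=(j,m_2)$ and $u'=(j,m')$. Take $\chi=\phi^\star$ and the probe $(\phi^\star_{g',j},m')$. The true label means are $f_1=K_{g,g'}(u'\mid u)$ and $f_2=K_{g,g'}(u'\mid v)$.

Each cell $I(\hat\phi,k,m_r)$ corresponds to an event of probability at least $\theta\zeta/M\ge4n_0/n$. By (2) it has at least $2n_0$ slots, so it has at least $n_0$ after the alteration. The alteration changes its size and its label sum by at most $4\lambda$ each, and hence its mean by at most $8\lambda/n_0$. Its altered mean is therefore within $f_r/4+10\lambda/n_0$ of $f_r$.

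Now (1) gives
$$\tfrac34f_1\le\tfrac52f_2+38\lambda/n_0 .$$
Since $38\lambda/n_0\le\alpha A^{-C}/4\le f_1/4$, we obtain $f_2\ge f_1/5$. ∎

### A.3 Progress

**Lemma 3.** *Suppose that at the start of a round, some latent policy $\pi$ visits an uncovered pair with probability greater than $\varepsilon/2$. Then the round covers a new pair.*

*Proof.* There are $J$ pairs. So some $(h,s)$ is the first uncovered pair visited with probability greater than $\varepsilon/(2J)$. If $h\le L$, the uniform policy reaches it with probability at least $A^{-L}\varepsilon/(2J)\ge\theta$, a contradiction. Thus $h>L$.

On any trajectory that reaches step $h$, the agents at steps $h-L,\dots,h$ form a walk with $L+1$ vertices. Some agent must repeat. A closest repetition $g<g'$ encloses a simple cycle, so $g'-g\le C$.

There are at most $J^2$ choices of $(g,s_g)$ and $(g',s_{g'})$. We can therefore fix such steps $h-L\le g<g'\le h$, and states $u,u'$ of one agent $j$, with
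$$\mathbb P^\pi\big(\text{all states before step }h\text{ are covered},\ s_g=u,\ s_{g'}=u',\ s_h=s\big)\ge\alpha. \tag{4}$$
In particular, $(g,u)$ is covered. Replacing an action by a uniform one reduces the probability of any path by at most a factor $A$. So (4) implies
$$K_{g,g'}(u'\mid u)\ge\alpha A^{-C},\qquad K_{g,g'}(u'\mid u)\,K_{g',h}(s\mid u')\ge\alpha A^{-L}. \tag{5}$$

Let $\hat\phi=\hat\phi_{g,g',j}$, and choose $k$ with $q_g(\hat\phi=k\mid u)\ge1/S$. Let $\psi$ be the policy planned for $(g,g',j,k)$. By (4) and Lemma 1, $\psi$ attains its goal with probability at least $\alpha/S-\zeta\ge\alpha/(2S)$. Hence some state $v$ of agent $j$ has
$$d_g^\psi(v)\,q_g(\hat\phi=k\mid v)\ge\zeta .$$
Both factors are then at least $\zeta$.

If $(g,v)$ was uncovered, $\psi$ covers it, because $\zeta\ge\theta$. Otherwise Lemma 2 applies. Since $\psi$ acts uniformly from step $g$, that lemma and (5) give
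$$d_h^\psi(s)\ge d_g^\psi(v)\,K_{g,g'}(u'\mid v)\,K_{g',h}(s\mid u')\ge\zeta\alpha A^{-L}/5=\theta .$$
In this case $\psi$ covers $(h,s)$. ∎

### A.4 Completing the proof

*Accuracy.* The covered set only grows and has at most $J$ elements. By Lemma 3, after $J$ rounds every latent policy stays inside it with probability at least $1-\varepsilon/2$. Lemma 1, applied to the outcome and an optimal latent policy, gives $V(\hat\pi)\ge V^\star-\varepsilon/2-\zeta\ge V^\star-\varepsilon$.

*Episodes and messages.* Up to the stated polynomial factors, $\lambda$ is at most $A$, $1/\xi$ is at most $A^{L+1}$, and $n_0/\theta$ is at most $A^{L+C+1}$. This gives the bound on $3J^4n$. The only message in an episode is the relayed bit $y$.

*Confidentiality.* The public schedule gives each observation at most one use. It determines one action, or determines one goal bit, or enters one slot of one dataset. In these three cases, let the alternative strategy play a uniform action, send a uniform bit, or store a fixed dummy observation.

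Given $\tau$ and $x$, all of the agent's datasets are determined. So $p_i(\tau\mid x)$ is a sum, over the results of its selections, of products of selection probabilities and move probabilities. The alternative strategy changes at most one factor in each product.

The ratio of the original factor to the new one is at most $A$ in the first case and $2$ in the second. In the third case every score changes by at most 1, so the ratio is at most $e$. All three are at most $2A$. ∎

## Appendix B: Proof of Theorem 2

Assume $T+1\le T_0$. Append to the protocol one test episode in which the agents execute $\hat\pi$ without messages. From now on, $\tau$ includes this episode. We write TV for total variation distance.

### B.1 The hard instances

**Schedule.** The order of agents is fixed in advance.

- *Path case.* The task traverses a longest simple path. Set $\mu_h=\frac12A^{-(h-1)}$ and $R=2A^{L-1}$.
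- *Cycle case.* The task makes $\nu=\lceil2C\log_2A\rceil$ laps of a longest simple cycle. Set $\mu_h=2^{-\lceil h/C\rceil}$ and $R=2^\nu$.

In both cases $\mu_1=\frac12$, $\mu_{h+1}\ge\mu_h/A$, and $R\mu_h$ is a positive integer for $h\le H$.

**Dynamics.** Identify actions with $\mathbb Z_A$. The interface state is $(b_h,z_h)\in\mathbb Z_A\times\{0,1\}$. Each $b_h$ is uniform and independent of $z_h$ and the past, and $z_1\sim\mathrm{Ber}(\mu_1)$.

Put $e_h=z_h\mathbf 1\{a_h=b_h\}$. If $e_h=1$, then $z_{h+1}=1$. Otherwise
$$z_{h+1}\sim\mathrm{Ber}(r_h),\qquad r_h=\frac{\mu_{h+1}-\mu_h/A}{1-\mu_h/A}.$$
The outcome is $e_H$. Playing $a_h=b_h$ shows that $V^\star\ge\frac12$.

**Symbols.** Let $W=\mathbb Z_A\times\mathbb Z_R$. At step $h$, a symbol $(b,c)$ with $0\le c<R$ represents the state $(b,\mathbf 1\{c<R\mu_h\})$. The environment draws a uniform symbol among those representing the current state.

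**Observations.** Each agent $j$ is assigned an independent uniform key $\sigma_j$, which no agent knows. A key defines a map $w_\sigma:\mathcal O\to W$ whose fibers all have the same size. The agent observes a uniform element of the fiber over the current symbol.

- In part (a), take $\mathcal O=W^D$, $\sigma\in[D]$ and $w_\sigma(o)=o_\sigma$, where
$$D=\lceil128H^3T_0(B+\log_2A)\rceil.$$
- In part (b), take $\mathcal O=W\times\{0,1\}^\ell$, $\sigma\in W^\ell$ and $w_\sigma(w,x)=w+\sum_rx_r\sigma_r$, where
$$\ell=\lceil\kappa+H\log_2A+2\log_2(8T_0H)\rceil.$$

The decoder class contains one map for each key and step: apply $w_\sigma$, then read off the state that the symbol represents. Assumption 1 holds. The sizes stated in the theorem follow from $T_0\le A^H$ and $\log|W|=O(H\log A)$.

### B.2 Fixed action sequences

Let $\mathbb Q_\tau$ be the law of the symbols and outcomes in $T+1$ independent episodes whose actions are fixed in advance to those in $\tau$. Let $\mathbb Q_{\tau,j}$ be its marginal on agent $j$'s symbols, and let $\mathbb U_j$ be the uniform law on those symbol sequences. Sums and products over $j$ range over the scheduled agents.

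**Lemma 4.** *For every $\tau$,*
$$\mathbb Q_\tau(\text{some outcome is }1)\le\tfrac1{16},\qquad\sum_j\mathrm{TV}(\mathbb Q_{\tau,j},\mathbb U_j)\le\tfrac1{16}.$$

*Proof.* With fixed actions, induction gives $\mathbb Ez_h=\mu_h$ and $\mathbb Ee_h=\mu_h/A$. Each single symbol is therefore uniform. The first claim follows because $T_0\mu_H/A\le\frac1{16}$ in both cases.

On the path, an agent gets one symbol per episode, so $\mathbb Q_{\tau,j}=\mathbb U_j$.

On the cycle, let $\mathbb E_g$ denote expectation given the episode through step $g$. The transition rule gives
$$\mathbb E_gz_{g+1}-\mu_{g+1}=(1-r_g)(e_g-\mu_g/A),$$
$$\mathbb E_gz_{h+1}-\mu_{h+1}=\frac{1-r_h}{A}(\mathbb E_gz_h-\mu_h)\qquad(h>g).$$
Thus $\mathbb E_gz_{g+C}$ depends only on the state at step $g$, and
$$\mathbb E\big(\mathbb E_gz_{g+C}-\mu_{g+C}\big)^2\le A^{-2(C-1)}\operatorname{Var}(e_g)\le\mu_gA^{-(2C-1)}.$$

Given $z_{g+C}$ and the past, the symbol at step $g+C$ is uniform among those with that value of $z$. We also have
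$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\mu))\le\frac{(p-\mu)^2}{\mu(1-\mu)},\qquad \mu_{g+C}=\frac{\mu_g}2\le\frac14.$$
So in the chain rule for $\mathrm{KL}(\mathbb Q_{\tau,j}\|\mathbb U_j)$, each return visit contributes at most $3A^{-(2C-1)}$. The first visit of an episode contributes zero. Since $\nu\le3C\log_2A$,
$$\mathrm{KL}(\mathbb Q_{\tau,j}\|\mathbb U_j)\le3\nu T_0A^{-(2C-1)}\le\frac1{128C^2}.$$
Pinsker's inequality [5], $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds each of the $C$ distances by $1/(16C)$. ∎

### B.3 Adaptive protocols

Let $\mathbb P_0$ be the law of the protocol when all observations are independent and uniform and all outcomes are 0. Let $X_j$ be the sequence of agent $j$'s observations. Define
$$\Delta_j=\mathbb E_{\sigma_j}\,\mathbb E_{\tau\sim\mathbb P_0}\ \mathrm{TV}\big(\mathbb P_0(w_{\sigma_j}(X_j)\in\cdot\mid\tau),\ \mathbb U_j\big),$$
where $w_{\sigma_j}$ acts entrywise. Under $\mathbb P_0$ the keys are independent of the whole run.

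**Lemma 5.** *Averaged over the keys, $\mathbb E\,V(\hat\pi)\le\frac18+\sum_j\Delta_j$.*

*Proof.* Fix the keys $\sigma$, and let $\mathbb P_\sigma$ be the law of the protocol on that instance. Fix $\tau$ with $\mathbb P_0(\tau)>0$. All outcomes in $\tau$ are 0.

Multiply conditional probabilities in time order. The joint probability of $\tau$ and observations $(x_j)_j$ is then a product of three terms:

1. a factor depending only on $\tau$, from public coins and unscheduled agents;
2. the product $\prod_jp_j(\tau\mid x_j)$;
3. the probability that the environment generates these observations and outcomes when given the fixed actions in $\tau$.

Only the third term differs between $\mathbb P_0$ and $\mathbb P_\sigma$. For uniform $X_j$, set
$$\rho_j(w)=\frac{\mathbb E[\,p_j(\tau\mid X_j)\mid w_{\sigma_j}(X_j)=w\,]}{\mathbb E[\,p_j(\tau\mid X_j)\,]}.$$
Given the symbols, the environment draws observations independently and uniformly from their fibers. Summing over observations gives
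$$\frac{\mathbb P_\sigma(\tau)}{\mathbb P_0(\tau)}=\mathbb E_{\mathbb Q_\tau}\Big[\mathbf 1\{\text{all outcomes are }0\}\prod_j\rho_j\Big]. \tag{6}$$

Under $\mathbb P_0$ the same factorization shows that $\rho_j$ is the density, relative to $\mathbb U_j$, of $w_{\sigma_j}(X_j)$ given $\tau$. Hence $\mathbb E_{\mathbb U_j}(1-\rho_j)_+$ is exactly the distance in the definition of $\Delta_j$.

Nonnegative numbers satisfy $\prod_rc_r\ge1-\sum_r(1-c_r)_+$. Apply this inside (6), treating the indicator as one factor. Since $(1-\rho_j)_+$ lies in $[0,1]$, replacing $\mathbb Q_{\tau,j}$ by $\mathbb U_j$ changes its mean by at most their TV distance. Lemma 4 now gives
$$\frac{\mathbb P_\sigma(\tau)}{\mathbb P_0(\tau)}\ge1-\frac1{16}-\frac1{16}-\sum_j\mathbb E_{\mathbb U_j}(1-\rho_j)_+ .$$

Multiply by $\mathbb P_0(\tau)$, sum over $\tau$, and average over $\sigma$. All $T+1$ outcomes are then 0 with probability at least $\frac78-\sum_j\Delta_j$. The lemma follows because $\mathbb E\,V(\hat\pi)$ is the probability that the test episode has outcome 1. ∎

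### B.4 What the transcript reveals

**Lemma 6.** *In both parts of Theorem 2, $\sum_j\Delta_j\le\frac1{16}$.*

*Proof for (a).* Work under $\mathbb P_0$. Given the public coins, there are at most $2^{BTH}A^{(T+1)H}$ transcripts. The coins are independent of $X_j$, so
$$I(X_j;\tau)\le T_0H(B+\log_2A).$$
The $D$ sequences $w_1(X_j),\dots,w_D(X_j)$ are independent and uniform. Therefore $\sum_{\sigma}I(w_\sigma(X_j);\tau)\le I(X_j;\tau)$. By Pinsker's and Jensen's inequalities,
$$\Delta_j\le\sqrt{\frac{T_0H(B+\log_2A)}{2D}}\le\frac1{16H}.$$
At most $H$ agents are scheduled, which proves the claim.

*Proof for (b).* Again work under $\mathbb P_0$. Let $X_{j,t}$ be agent $j$'s $t$-th observation. Let $\gamma$ be the best probability of guessing it from $Y=(\tau,X_{j,1},\dots,X_{j,t-1})$. We claim that
$$\gamma\le2^\kappa A^H/|\mathcal O|. \tag{7}$$

First omit the test episode from $\tau$. If $X_{j,t}$ is a training observation, then under the alternative strategy it is independent of the transcript and the other observations. Confidentiality bounds the true guessing probability by $2^\kappa/|\mathcal O|$. If it is a test observation, this independence already holds. Restoring the test episode adds one of at most $A^H$ action sequences, which multiplies the guessing probability by at most $A^H$. This proves (7).

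Next we use the leftover hash lemma [7, 10], whose short proof we recall. For distinct $o,o'$, we have $\mathbb P_\sigma\big(w_\sigma(o)=w_\sigma(o')\big)\le1/|W|$ over a uniform key. Indeed, the difference of the two hashes is uniform if their binary parts differ, and is nonzero otherwise.

Given $Y$, let $\gamma_Y$ be the largest point probability of $X_{j,t}$, so that $\mathbb E\gamma_Y=\gamma$. The collision probability of $w_\sigma(X_{j,t})$, averaged over $\sigma$, is at most $1/|W|+\gamma_Y$. By Cauchy–Schwarz, its average distance from uniform is at most $\frac12\sqrt{|W|\gamma_Y}$. Average over $Y$ and use (7), with $U$ an independent uniform symbol:
$$\mathrm{TV}\big((\sigma,Y,w_\sigma(X_{j,t})),\ (\sigma,Y,U)\big)\le\tfrac12\sqrt{2^{\kappa-\ell}A^H}\le\frac1{16T_0H}.$$

Replace agent $j$'s hashed observations by independent uniform symbols one at a time, from last to first. The earlier hashes are functions of $(\sigma,Y)$, so each replacement costs at most $1/(16T_0H)$. The agents have at most $T_0H$ observations in total, which proves the claim. ∎

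By Lemmas 5 and 6, some choice of keys gives $\mathbb E\,V(\hat\pi)\le\frac3{16}$. Since $V^\star\ge\frac12$ for every choice of keys, Theorem 2 follows. ∎
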